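# Strict-MCSA: Efficiency Limits of Truthful Double Multi-Channel Spectrum Auctions with Strict Requests

Claude

*Autonomous unpublished manuscript*

*Abstract*—True-MCSA, the double spectrum auction of Chen, Huang and Huang, may give a buyer only part of what it requests. We study how far such auctions extend to strict, all-or-nothing requests. Buyers occupy $Z$ cells and request at most $D$ channels each. A market is $k$-thick if, when requests are made divisible, some optimal trade gives at least $k$ channels to each request size present in each cell. Let $\Lambda=\mathrm{lcm}(1,\dots,D)=e^{(1+o(1))D}$. For $Z\ge D$ and $k\le\Lambda-2$, no truthful, individually rational, budget-balanced auction guarantees a positive fraction of the optimal gains from trade, even with randomization. Beyond this point the best guarantee rises in steps. Let $D$ be large, let $\ell\ge2$, and let $k$ lie between $(\ell-1)\Lambda$ and $\ell\Lambda$, at least $\Lambda/D$ from both ends. Suppose that $\ell$, $Z$ and each seller's supply are at most $\Lambda^{1/4}$. Then the best guarantee is $1-(1+o(1))/\ell$ for $Z\ge D$ mutually non-interfering cells, and $\Theta(Z^{-1/\ell})$ for worst-case interference among $Z\ge D^2$ cells. One auction, Strict-MCSA, attains both bounds. It is truthful in expectation even when request sizes are private.

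## I. INTRODUCTION

Secondary spectrum markets let license holders lease idle channels to networks that need them. Distant buyers can reuse a channel, so they can also share its cost. Many buyers need several channels at once, and some can do nothing with fewer: a radio built for a five-channel carrier cannot run on four.

Chen, Huang and Huang [1] proposed True-MCSA for double auctions with spectrum reuse and multi-channel requests, and measured its efficiency by simulation. Their buyers make *range* requests, accepting any number of channels up to their demand. They left strict and contiguous requests as future work. The natural target for such an extension is McAfee's guarantee [2]: without reuse and with single-channel bidders, a market with $k$ efficient trades need lose only a $1/k$ fraction of its gains.

In this paper, we show that strict requests and reuse together delay this convergence exponentially. When profit margins are small, a trade pays only if every cell fills the purchased channels exactly. The unit of trade then becomes $\Lambda=\mathrm{lcm}(1,\dots,D)$ channels. Our contributions are as follows.

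(1) We prove that no economic-robust auction has a positive guarantee when the thickness $k$ is at most $\Lambda-2$, already with $D$ non-interfering cells and public demands. For $D=10$ this covers every $k\le2518$. With range requests and single-channel sellers, the same setting admits the guarantee $1-D/k$ (Section IV-B).

(2) We determine the best guarantee on the $\ell$-th step of length $\Lambda$, in the parameter range stated in the abstract. It is $1-(1+o(1))/\ell$ for non-interfering cells and $\Theta(Z^{-1/\ell})$ for general interference (Theorem 6). For every $D$, guaranteeing one half under general interference takes thickness $\Theta(\Lambda\log Z)$, provided that $Z\ge D^2$ is large and each seller holds at most $\Lambda$ channels (Theorem 7).

(3) We design Strict-MCSA, which attains these bounds. It is individually rational and exactly budget balanced in every outcome. In expectation, no bidder gains by misreporting a price, no buyer by misreporting its demand, and no seller by withholding channels.

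The rest of the paper proceeds as follows. Section II gives the model. Section III presents Strict-MCSA. Section IV proves the impossibility results and the tight bounds. Section V discusses related works, and Section VI concludes.

## II. PRELIMINARIES

### A. Problem Model

Buyers are located in at most $Z$ *cells*, the vertices of a public graph $H$. Two buyers conflict if their cells are equal or adjacent. Every conflict graph has such a description. The cells are *separated* if $H$ has no edges, as happens with small, distant hotspots.

Channels are homogeneous. Seller $m$ holds $c_m\in\{1,\dots,C\}$ channels and incurs cost $s_m\ge0$ for each one it sells. Buyer $n$ has a demand $d_n\in\{1,\dots,D\}$. It obtains value $v_n\ge0$ if it is *served*, meaning that it receives at least $d_n$ channels, and zero otherwise. Utilities are quasi-linear. A buyer may misreport $v_n$ and $d_n$. A seller may misreport $s_m$ and understate $c_m$. Put
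$$B=\max(C,D),\qquad \Lambda=\mathrm{lcm}(1,\dots,D).$$
The prime number theorem gives $\Lambda=e^{(1+o(1))D}$.

An allocation assigns each sold channel to non-conflicting buyers. As in [1], its *efficiency* $\alpha$ is the value of the served buyers minus the sellers' costs. Let $\alpha^*$ be the maximum efficiency.

The *relaxed market* makes requests divisible. It has a variable $x\in[0,1]$ for each bidder, and a variable $t_I\ge0$ for each independent set $I$ of $H$:
$$\max\ \sum_n v_nx_n-\sum_m s_mc_mx_m\quad\text{s.t.}\quad \sum_{n\text{ in }z}d_nx_n=\sum_{I\ni z}t_I\ \ \forall z,\qquad \sum_m c_mx_m=\sum_I t_I. \tag{1}$$
We call $\sum_{I\ni z}t_I$ the *load* of cell $z$. Every allocation gives an integer solution of (1) with objective $\alpha$. To obtain it, leave each served buyer exactly $d_n$ channels and every other buyer none, and let $t_I$ count the channels used in exactly the cells of $I$.

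A *class* consists of the buyers in one cell with one demand. A bid profile is *$k$-thick* if some optimal solution of (1) has $\sum d_nx_n\ge k$ on every nonempty class. Section IV-B shows why total volume alone is not a sufficient measure.

### B. Design Goals

An auction may be randomized. It is *economic-robust* if the following hold at every profile, in expectation over its own randomness.

(1) Truthfulness. No bidder gains by misreporting.

(2) Individual Rationality. Every truthful bidder has non-negative utility.

(3) Budget Balance. The auctioneer has non-negative profit.

An auction *guarantees* $\rho\in[0,1]$ if $\mathbb E\alpha\ge\rho\alpha^*$ on every $k$-thick profile. It may depend on $H,k,C,D$ and the bidders' locations. Let $\rho_{\rm gen}(k)$ be the supremum of the guarantees that economic-robust auctions can attain for all markets with at most $Z$ cells. Define $\rho_{\rm sep}(k)$ in the same way for separated cells. Clearly $\rho_{\rm gen}\le\rho_{\rm sep}$.

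## III. STRICT-MCSA: CONCEPT AND DESIGN

### A. Concept

**(1) Blocks.** Buyers with any one demand can fill $\Lambda$ channels exactly. We therefore trade in blocks of $\Lambda$ channels, each of which pays for itself.

**(2) Sampled plans.** As in random sampling auctions [3], [4], a few bidders are excluded and used to set prices. Here they also fix the reuse pattern and the permitted request sizes.

**(3) Nested admission.** A class too small to fill a block cannot trade, so its members might claim a larger demand. We admit a class only if all permitted smaller sizes in its cell are admitted. All admitted buyers in a cell then win with the same probability.

### B. Design

Fix $0<\varepsilon\le1/15$, put $K=(1-4\varepsilon)k$ and $h=\lfloor K/\Lambda\rfloor$, and assume
$$h\ge1,\qquad k\ge4B\varepsilon^{-3}\ln(4ZD/\varepsilon). \tag{2}$$
The auction uses a scale factor $\beta$, chosen in advance from
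$$\beta_1=\frac h{h+1},\qquad \beta_2=\frac{(Z+1)^{-1/(h+1)}}{68},\qquad \beta_3=1-\delta-\frac3h,\quad\text{where }\delta=\sqrt{\frac{2\ln((Z+1)h)}h}.$$
The choice $\beta_1$ is allowed only for separated cells, and $\beta_3$ only if it is positive.

We regard the sellers as the single class of an extra cell $0$. A sum over $I\ni0$ means a sum over all $I$. The *weight* $|P|$ of a set $P$ of bidders is its total demand or supply.

**Step I: Sampling**

Sample each bidder independently with probability $\varepsilon$. Sampled bidders neither trade nor pay. The *estimate* $\hat P$ is the weight of the sampled members of $P$, divided by $\varepsilon$. The *menu* of a cell is the set of demands reported by its sampled buyers.

**Step II: Planning**

A *price system* consists of numbers $p_0,p_1,\dots\ge0$, one per cell, such that $p(I):=\sum_{z\in I}p_z\le p_0$ for every independent set $I$ of $H$. The set $I$ is *tight* if $p(I)=p_0$.

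A *plan* consists of a price system, numbers $t_I\ge0$ supported on tight sets, and an index cutoff for each class. Write $y_z=\sum_{I\ni z}t_I$.

A buyer in class $(z,e)$ is *willing* if its reported value exceeds $p_ze$. A seller is willing if its reported cost is below $p_0$. In case of equality, a bidder is willing if its public index is at most the cutoff of its class. Let $\hat Q_z$ be the estimate of the willing bidders of cell $z$.

The plan is *admissible* if:

- in each menu class and in the seller class, the willing bidders have estimate at least $(1-\varepsilon)k$;
- $(1-\varepsilon)y_z\le\hat Q_z\le(1+\varepsilon)^2y_z$ for every $z\ge0$.

Choose an admissible plan by a fixed rule that reads only sampled bids. If none exists, stop without trade. In an admissible plan, $y_z>0$ exactly for cell $0$ and the cells with nonempty menus. The remaining steps concern only these cells.

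**Step III: Admission**

Round each unsampled buyer's demand up to the nearest menu size, keeping its total value. Reject the buyer if there is no such size. Let $U_j$ be the weight of the willing unsampled bidders now in class $j$.

A menu class $(z,e)$ is *open* if $U_{(z,e')}\ge K$ for every menu size $e'\le e$. The seller class $j$ is open if $U_j\ge K$. Willing unsampled bidders in open classes are *active*. Let $Q_z$ be their weight in cell $z$, and let $\theta=\min_zQ_z/y_z$. If $\theta=0$, stop without trade. Otherwise set
$$\pi_z=\frac{\beta\theta y_z}{Q_z}=\beta\min\Big\{1,\ \frac{y_z}{Q_z}\min_{z'\ne z}\frac{Q_{z'}}{y_{z'}}\Big\}. \tag{3}$$

**Step IV: Winner Determination and Pricing**

A *block* on a tight set $I$ takes $\Lambda$ channels from active sellers. In each cell $z\in I$, it gives them to $\Lambda/e$ active buyers of one class $(z,e)$, with $e$ channels for each.

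Draw a random collection of blocks, sharing no channels or buyers, such that each active buyer of cell $z$ wins with probability exactly $\pi_z$, and each channel of an active seller is sold with probability exactly $\pi_0$. Lemma 2 constructs this lottery. A winner in class $(z,e)$ pays $p_ze$. Sellers receive $p_0$ per channel sold.

**Example Illustration**: Take two separated cells with $D=3$, $\Lambda=6$, $K=12$ and $\beta=2/3$, ignoring the sampling condition in (2). The plan has $(p_0,p_1,p_2)=(3,1,2)$ and $t_{\{1,2\}}=27$. Cell 1 has six active buyers of demand 2 and five of demand 3. Cell 2 has twelve of demand 3, and $Q_0=27$.

Then $\pi_0=\pi_1=2/3$ and $\pi_2=1/2$, and three blocks are traded. In cell 1, the demand-2 buyers fill two blocks with probability $1/3$ and one otherwise. Each block collects $6+12$ and pays $18$.

### C. Proof of Auction Properties

**1) Existence of the Lottery**

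*Systematic rounding* of $a_1,a_2,\dots\ge0$ draws $\xi$ uniformly from $[0,1)$ and returns the integers
$$\lfloor a_1+\dots+a_i+\xi\rfloor-\lfloor a_1+\dots+a_{i-1}+\xi\rfloor.$$
The $i$-th has mean $a_i$ and is at most $\lceil a_i\rceil$. Their sum is $\lfloor\sum_i a_i+\xi\rfloor$.

The next lemma is a form of the known rounding bounds for packing programs [5], [6]. We prove it because we need exact means.

**Lemma 1**: Let $q_z\ge h$ be integers for at most $R=Z+1$ cells, and let $\tau_I\ge0$ satisfy $\sum_{I\ni z}\tau_I\le q_z$. There are random integers $X_I\ge0$ that always satisfy $\sum_{I\ni z}X_I\le q_z$ and have $\mathbb EX_I=\beta'\tau_I$. One may take $\beta'=R^{-1/(h+1)}/17$, or, if $\delta<1$, $\beta'=(1-\delta)(1-1/h)$.

**Proof**: It suffices to get $\mathbb EX_I\ge\beta'\tau_I$, since we can then delete copies at random.

For $0<a<1$, draw independent Poisson variables $Y_I$ with means $a\tau_I$. Delete all copies of every set that contains an overloaded cell. Poisson variables satisfy $\mathbb E[Y_I\phi(Y)]=a\tau_I\,\mathbb E\phi(Y+\mathbf 1_I)$, where $\mathbf 1_I$ adds one copy of $I$. Also $\Pr[\mathrm{Poisson}(aq)\ge q]\le(ae^{1-a})^q$. Hence the expected number of surviving copies of $I$ is at least
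$$a\tau_I\Big(1-\sum_{z:\,I\ni z}(ae^{1-a})^{q_z}\Big). \tag{4}$$
For $a=1-\delta$, each summand is at most $e^{-\delta^2h/2}=1/(Rh)$. This gives the second value of $\beta'$.

For the first, put $g=R^{-1/(h+1)}$. Call $I$ *large* if more than $gR$ of its cells, counting cell $0$, have $q_z=h$. Summing the constraints of all cells with $q_z=h$ gives $\sum_{I\text{ large}}g\tau_I\le h$. Systematic rounding of these numbers selects at most $h$ copies in total, which is feasible.

For the other sets, use (4) with $a=g/(4e)$. The sum in (4) is at most $gR(g/4)^h+R(g/4)^{h+1}\le5/16$, so (4) is at least $g\tau_I/16$. Use the rounding of the large sets with probability $1/17$, and that of the other sets otherwise. □

**Lemma 2**: The lottery of Step IV exists for each allowed $\beta$.

**Proof**: Let $\kappa=h/(h+1)$. For an open class $j$, put $u_j=U_j/\Lambda$. Since $u_j\ge h$, we have $\lfloor u_j\rfloor\ge\kappa u_j$.

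It suffices to draw blocks so that each class $j$ of each cell $z$ fills at most $\lfloor u_j\rfloor$ of them, and $\pi_zu_j$ on average. Choosing the required buyers or channels uniformly within each class then gives the stated probabilities.

For $\beta_1$, we have $\pi_zu_j\le\kappa u_j\le\lfloor u_j\rfloor$. Round these numbers systematically in each cell, using the same $\xi$ for all cells. Cell $z$ then fills $\lfloor\beta\theta y_z/\Lambda+\xi\rfloor$ blocks.

The set of all buyer cells is independent, so the tight sets are exactly those containing every positively priced buyer cell. Thus $y_z\le y_0$, with equality when $p_z>0$. Number the blocks and let each cell fill an initial segment. Every block is then on a tight set.

For $\beta_2$ and $\beta_3$, let $\kappa_z$ be the minimum of $\lfloor u_j\rfloor/u_j$ over the open classes of $z$, and put $q_z=\lfloor\kappa_zQ_z/\Lambda\rfloor$. The minimizing class shows that $q_z\ge h$. Hence $q_z\ge\kappa^2Q_z/\Lambda$, and Lemma 1 applies to $\tau_I=\kappa^2\theta t_I/\Lambda$.

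Form $X_I$ blocks on $I$. Cell $z$ lies in $X_z=\sum_{I\ni z}X_I\le q_z$ blocks. Divide them among its classes by systematic rounding of the numbers $X_zU_j/Q_z\le\kappa_zu_j\le\lfloor u_j\rfloor$. This realizes the scale factor $\kappa^2\beta'$.

Since $\kappa^2\ge\max(1/4,\,1-2/h)$, this factor is at least $\beta_2$ or $\beta_3$, respectively. Cancelling the trade with a suitable probability gives equality. □

**2) Proof of Budget Balance and Individual Rationality**

**Theorem 1**: In every outcome of Strict-MCSA, the auctioneer's profit is zero and every truthful bidder has non-negative utility.

**Proof**: A block on $I$ collects $\Lambda p(I)$ and pays $\Lambda p_0$, and $I$ is tight. Only willing bidders trade. □

**3) Proof of Truthfulness**

**Theorem 2**: Strict-MCSA is truthful in expectation for buyers and sellers.

**Proof**: Condition on the sample. A sampled bidder has utility zero whatever it reports. An unsampled bidder affects neither the menus nor the plan. By Theorem 1, we need only examine lies that give positive expected utility.

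CASE 1: A buyer in cell $z$ has true type $(v,d)$. Its lie must make it active in a class $(z,e')$ with $e'\ge d$ and $v>p_ze'$. Let $e\le e'$ be the smallest menu size that is at least $d$. When truthful, the buyer is willing in class $(z,e)$.

Under the lie, every menu class of size at most $e'$ has weight at least $K$. Telling the truth lowers the weight of no class of size at most $e$. So $(z,e)$ remains open and the buyer is active.

The only class whose weight can rise is $(z,e)$, and it already had weight at least $K$. So telling the truth opens no new class. The buyer's own weight does not rise either, and thus $Q_z$ does not rise. By (3), the truthful buyer wins with at least the same probability, and it pays $p_ze\le p_ze'$.

CASE 2: A seller has positive expected utility. Its cost is then below $p_0$, so it is willing when truthful. Let $Q$ be the weight of the other willing unsampled sellers. If it offers $c$ channels willingly, its expected sales are zero when $Q+c<K$. Otherwise they equal $\beta c\min\{1,A/(Q+c)\}$, where $A\in[0,\infty]$ does not depend on its report. This quantity is non-decreasing in $c$. □

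**4) Proof of Efficiency**

Order each class by decreasing value, or by increasing cost for sellers, breaking ties by index. Call the sample *good* if every prefix $P$ of every class satisfies
$$\big|\hat P-|P|\big|\le\varepsilon\max(|P|,k). \tag{5}$$

**Lemma 3**: The sample is good with probability at least $1-\varepsilon$.

**Proof**: Take $\lambda=\pm\varepsilon^2/(2B)$. A bidder of weight $w$ contributes an independent term $Y$ to $\hat P-|P|$, and
$$\mathbb Ee^{\lambda Y}\le\exp\big(\varepsilon(e^{\lambda w/\varepsilon}-1-\lambda w/\varepsilon)\big)\le e^{\lambda^2w^2/\varepsilon}\le e^{|\lambda|\varepsilon w/2}.$$
Hence $\exp\big(\lambda(\hat P-|P|)-|\lambda|\varepsilon|P|/2\big)$ is a non-negative supermartingale along the prefixes, starting at 1. By the maximal inequality, it reaches $e^{|\lambda|\varepsilon k/2}$ with probability at most $e^{-\varepsilon^3k/(4B)}$.

If this happens for neither sign, every error is at most $\varepsilon(|P|+k)/2$. There are two signs and at most $ZD+1$ classes, so (2) completes the proof. □

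**Theorem 3**: Under (2), Strict-MCSA guarantees $(1-15\varepsilon)\beta$ on $k$-thick profiles.

**Proof**: We may assume there is at least one buyer. Given a price system $p$, define a bidder's gain $\sigma_i(p)$ as $v_i-p_zd_i$ for a buyer and $c_i(p_0-s_i)$ for a seller. Write $\sigma_i^+$ for its positive part. The objective of any solution of (1) equals
$$\sum_i x_i\sigma_i(p)-\sum_I t_I\big(p_0-p(I)\big). \tag{6}$$

Fix a thick optimal solution $(x^*,t^*)$. Let $y_j^*\ge k$ be the amount traded by class $j$, including the seller class.

Replacing the equalities in (1) by the natural inequalities does not change the optimum, since costs are non-negative and subsets of independent sets are independent. Duality therefore gives a price system $p^*$ for which $t^*$ is supported on tight sets, $x_i^*=1$ when $\sigma_i(p^*)>0$, and $x_i^*=0$ when $\sigma_i(p^*)<0$. By (6), $\sum_i\sigma_i^+(p^*)\ge\alpha^*$.

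Suppose the sample is good. Each nonempty class has weight at least $k$, so it appears in the sample. Thus no demand is rounded up.

*An admissible plan exists.* Let $P_j$ be the shortest prefix of class $j$ with weight at least $y_j^*$. Then $|P_j|\le y_j^*+B\le(1+\varepsilon)y_j^*$. This prefix contains every member with positive gain at $p^*$ and none with negative gain. It is therefore the willing set for a suitable cutoff. By (5), the plan formed by $p^*$, $t^*$ and these cutoffs is admissible.

*The chosen plan nearly clears the market.* Let $p$ be its prices and $P$ the willing prefix of class $j$. From $\hat P\ge(1-\varepsilon)k$ and (5) we get $|P|\ge(1-2\varepsilon)k$. Consequently $|\hat P-|P||\le2\varepsilon|P|$.

It follows that $U_j=|P|-\varepsilon\hat P$ lies between $(1-3\varepsilon)\hat P$ and $(1+3\varepsilon)\hat P$. Hence $U_j\ge K$, every class is open, and
$$(1-4\varepsilon)y_z\le Q_z\le(1+6\varepsilon)y_z.$$
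So $\pi_z\ge(1-10\varepsilon)\beta$ for every $z$. Blocks use only tight sets, so (6) gives
$$\mathbb E[\alpha\mid\text{sample}]\ge(1-10\varepsilon)\beta\sum_{i\text{ unsampled}}\sigma_i^+(p).$$

*Little value is lost to the sample.* The unsampled part of $P_j$ has weight between $(1-2\varepsilon)y_j^*$ and $(1+\varepsilon)y_j^*$. Give its members a common fraction so that they trade $(1-2\varepsilon)y_j^*$ in total. This fraction lies in $[1-3\varepsilon,1]$.

Together with $(1-2\varepsilon)t^*$, these fractions form a solution of (1). Evaluating (6) for it, once at $p$ and once at $p^*$, gives
$$\sum_{i\text{ unsampled}}\sigma_i^+(p)\ge(1-3\varepsilon)\sum_{i\text{ unsampled}}\sigma_i^+(p^*).$$

The prices $p^*$ do not depend on the sample. For each $i$, the probability that the sample is good and omits $i$ is at least $1-2\varepsilon$. On other samples, $\alpha\ge0$ by Theorem 1. Therefore
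$$\mathbb E\alpha\ge(1-10\varepsilon)(1-3\varepsilon)(1-2\varepsilon)\beta\alpha^*\ge(1-15\varepsilon)\beta\alpha^*.\qquad\square$$

## IV. LIMITS ON AUCTION EFFICIENCY

The impossibility results in this section use single-channel sellers and require truthfulness only for buyers' values. They hold even if demands and costs are public.

### A. Setup

To *discount* a buyer by $\Delta$ is to lower its value by $\Delta$. Suppose a buyer would be served with probability $\pi$ after such a discount. Individual rationality at the lower value and truthfulness at the higher value imply
$$\text{its expected utility before the discount is at least }\Delta\pi. \tag{7}$$
Moreover, the bidders' expected utilities are non-negative and, by budget balance, sum to at most $\mathbb E\alpha$.

**Lemma 4**: Take a profile with optimum $\Gamma$ and $N$ designated buyers, each of value at least $\Delta$. Draw $f$ of them uniformly with replacement, and discount each distinct drawn buyer by $\Delta$. An economic-robust auction serves some drawn buyer with probability at most $f(f-1+\Gamma/\Delta)/N$.

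**Proof**: Fix the last $f-1$ draws and apply their discounts. The optimum is still at most $\Gamma$. For each undrawn designated buyer $n$, let $\pi_n$ be its probability of service if it is discounted too. By (7), $\sum_n\Delta\pi_n\le\Gamma$. So the first draw is served with probability at most $(f-1+\Gamma/\Delta)/N$. Use symmetry and a union bound. □

### B. Impact of Strict Requests

**Theorem 4**: Let $Z\ge D\ge2$.

(a) If $k\le\Lambda-2$, then $\rho_{\rm sep}(k)=0$.

(b) If $\ell\ge1$ is an integer and $k\le\ell\Lambda-1$, then
$$\rho_{\rm sep}(k)\le1-\frac{(1-1/D)(1-D/\Lambda)}{\ell}.$$

**Proof**: Put $\mu=1/(2\ell\Lambda)$ and $\gamma=\mu\Lambda$. For $d=1,\dots,D$, let cell $d$ contain $\ell\Lambda/d$ buyers of demand $d$ and value $d$. There are $\ell\Lambda$ sellers of cost $D-\mu$.

An allocation with $T$ sold channels and loads $y_d\le T$ has
$$\alpha=\mu T-\sum_d(T-y_d).$$
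Since $\mu T\le1/2$, positive efficiency requires $y_d=T$ for every $d$. As $d$ divides $y_d$, it follows that $\Lambda$ divides $T$. This requirement persists after discounts. The undiscounted optimum is $\ell\gamma$.

Suppose $j\le2$ buyers of cell 1 are discounted and keep positive values. The profile is then $(\ell\Lambda-j)$-thick. Indeed, a relaxed solution with $T<\ell\Lambda-j$ can add a little undiscounted demand in every cell, gaining $\mu$ per channel. A solution with $y_d<T$ can raise $y_d$ at no cost.

(b) Discount one random buyer of cell 1 by $\gamma/D$. The optimum becomes $(\ell-1/D)\gamma$. By Lemma 4 with $f=1$ and $N=\ell\Lambda$, this buyer is served with probability at most $D/\Lambda$. When it is not served, $\alpha\le(\ell-1)\gamma$. The expected loss is thus at least $(1-D/\Lambda)(1-1/D)\gamma$, out of an optimum of at most $\ell\gamma$.

(a) Take $\ell=1$ and fix two buyers of cell 1. Consider all their discounts $\Delta_1,\Delta_2\ge0$ for which $g=\gamma-\Delta_1-\Delta_2>0$. Only the full trade has positive efficiency, namely $g$.

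Let $\rho_0\in[0,1]$ be the infimum of $\mathbb E\alpha/g$ over these profiles. At each of them, the full trade occurs with probability at least $\rho_0$. A further discount $\Delta<g$ of either buyer stays within this family. By (7), each of the two buyers therefore has utility at least $\rho_0g$.

Hence $\mathbb E\alpha\ge2\rho_0g$ at every such profile. This gives $\rho_0\ge2\rho_0$, so $\rho_0=0$. □

**Comparison with range requests.** For separated cells, public quantities and range requests, ordinary trade reduction guarantees $1-B/k$. Let $b_z(q)$ be the $q$-th highest unit value in cell $z$, or $0$ if there is none. Let $s(q)$ be the $q$-th lowest unit cost, or $\infty$. Take the largest $q\ge0$ with $\sum_zb_z(q+B)\ge s(q+B)$, or $q=0$ if there is none. Trade the best $q$ units of each cell and of the sellers.

This rule is monotone, so threshold payments make it truthful. A winner bidding below $b_z(q+B)$, or asking above $s(q+B)$, would lose all its units, so these payments balance the budget. Only the $B$ least profitable efficient trades can be lost.

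**Why thickness is measured by class.** Take two separated cells containing $j+1$ and $j$ buyers of demand 2 and value 1, and $2j+2$ sellers of cost 1. Add to the second cell two buyers of demand 1, with values $u,v<1$ and $u+v>1$. Trading all $2j+2$ channels is optimal and yields $u+v-1$. Positive efficiency requires serving both added buyers. The argument for Theorem 4(a) then gives guarantee zero, however large $j$ is.

### C. Impact of Interference

With separated cells, giving up one block creates losers in every cell. We now construct a market in which doing so requires giving up almost all blocks.

We use the Erdős–Ko–Rado theorem with its equality case [7], [8]. If $r>2\ell$, a pairwise intersecting family of $\ell$-subsets of $[r]=\{1,\dots,r\}$ has at most $\binom{r-1}{\ell-1}$ members. Equality holds only for the family of all $\ell$-subsets containing one fixed element.

Let $\ell\ge2$ and $w\ge3$ be integers, and put $r=(\ell+1)w$. Partition $[r]$ into $w$ parts of size $\ell+1$. Each cell has a *label* contained in $[r]$, and two cells are adjacent when their labels are disjoint.

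- For each $\ell$-subset of $[r]$, a *main cell* with that label has $\ell\Lambda$ buyers of demand 1 and value 1.
- For each set $L$ that is a part or a part minus one element, and each $d\le D$, an *auxiliary cell* with label $L$ has $|L|\Lambda/d$ buyers of demand $d$ and value $bd$.

Here $b=1/(G+1)$, where $G\le2rD$ is the number of auxiliary cells.

The *star* of $i\in[r]$ is the set of cells whose labels contain $i$. Stars are independent sets, and all have the same total per-channel value $V$. There are $r\Lambda$ sellers of cost $V-\mu$, where $\mu=b/(2r\Lambda)$. Put $\gamma=\mu\Lambda$. Giving $\Lambda$ channels to each star serves all buyers and yields $r\gamma$.

**Lemma 5**: This market has optimum $r\gamma$. After discounts totalling at most $\gamma/D$, the following hold.

(a) The profile is $(\ell-1/D)\Lambda$-thick, and $\alpha^*\ge(r-1)\gamma$.

(b) If an allocation has $\alpha>a\gamma$ for an integer $a\ge\ell$, there is an $a$-subset $J$ of $[r]$ such that all buyers of all main cells with labels inside $J$ are served.

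**Proof**: We first show that every independent set other than a star has per-channel value at most $V-b$. If it has fewer than $\binom{r-1}{\ell-1}$ main cells, this follows from $Gb=1-b$. Otherwise its main labels are exactly the $\ell$-sets containing some $i$. Any label that omits $i$ is disjoint from one of these. The set is thus a proper subset of the star of $i$, and the bound follows again.

In a solution of (1), let $t_i$ be the amount on the star of $i$, let $\nu$ be the amount on all other sets, and let $T\le r\Lambda$ be the total. With or without discounts, the objective is at most
$$\mu T-b\nu. \tag{8}$$
In particular, the undiscounted optimum is $r\gamma$. Write $t(L)=\sum_{i\in L}t_i$. The main cells impose
$$t(A)\le\ell\Lambda\quad\text{for every }\ell\text{-subset }A. \tag{9}$$

(a) The full trade yields at least $r\gamma-\gamma/D$. By (8) and $b\ge\mu$, an optimal relaxed solution therefore has $(r\Lambda-T)+\nu\le\Lambda/D$.

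For a label $L$, averaging (9) over the $\ell$-subsets of its complement gives $t([r]\setminus L)\le(r-|L|)\Lambda$. So a cell with label $L$ has load at least
$$t(L)=T-\nu-t([r]\setminus L)\ge|L|\Lambda-\Lambda/D.$$
Each cell is a single class and $|L|\ge\ell$, which proves thickness.

(b) Since $\mu T\le b/2$ and $\nu$ is an integer, (8) forces $\nu=0$ and $T>a\Lambda$. For an auxiliary label $L$, the load $t(L)$ is then divisible by every $d\le D$, and hence by $\Lambda$. If $\Pi$ is the part containing $i$, then $t_i=t(\Pi)-t(\Pi\setminus\{i\})$ is also a multiple of $\Lambda$.

By (9) and $T>\ell\Lambda$, more than $\ell$ of the $t_i$ are positive. Applying (9) within their support shows that every positive $t_i$ equals $\Lambda$. The support thus has more than $a$ elements. Every main cell labelled inside it has load $\ell\Lambda$ and is fully served. □

**Theorem 5**: Let $\ell\ge2$ be an integer, $Z\ge D^2$ and $k\le(\ell-1/D)\Lambda$.

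(a) If $Z\le\Lambda^{1/4}$, then $\rho_{\rm gen}(k)\le60Z^{-1/\ell}$.

(b) If $\ell\ge8$, then $\rho_{\rm gen}(k)\le60Z^{-1/(5\ell)}$.

**Proof**: Assume that the claimed bound is below 1.

- For (a), take $x=\lfloor Z^{1/\ell}/10\rfloor\ge6$ and $w=x$.
- For (b), take $x=\lfloor Z^{1/(5\ell)}/2\rfloor\ge30$ and $w=x^5$.

In both cases $(10w)^\ell\le Z$, and it suffices to prove $\rho_{\rm gen}(k)\le4/x$. Note that $\ell w\le r\le1.5\ell w$.

There are at most $(er/\ell)^\ell\le0.41^\ell Z\le Z/5$ main cells. Since $\sqrt Z\ge10^{\ell/2}w\ge5\ell w$ and $\sqrt Z\ge D$, there are at most $3\ell wD\le3Z/5$ auxiliary cells. So the market has at most $Z$ cells.

Put $a=r/x$, an integer greater than $\ell$, and $f=\lceil2r(ex)^\ell\rceil\le3r(ex)^\ell$. Draw $f$ of the $N=\ell\Lambda\binom r\ell$ main buyers with replacement, and discount each by $\gamma/(fD)$. Lemma 5 applies to every resulting profile.

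Let $E_1$ be the event that some $a$-subset contains the label of no drawn buyer. A fixed $a$-subset contains a random main label with probability $\binom a\ell/\binom r\ell\ge(ex)^{-\ell}$. Thus
$$\Pr[E_1]\le2^re^{-2r}\le1/x.$$

Let $E_2$ be the event that the auction serves a drawn buyer. Lemma 4 gives $\Pr[E_2]\le2f^2rD/N$. Using $\binom r\ell\ge w^\ell$, we obtain
$$x\Pr[E_2]\le61\,\ell^2e^{2\ell}x^{2\ell+1}w^{3-\ell}\,D/\Lambda.$$
In case (a), the right side is at most $(10x)^{3\ell}D/\Lambda\le Z^4/\Lambda\le1$. In case (b), we have $16-3\ell\le-\ell$ and $D\le\Lambda$, so it is at most $61\ell^2(e^2/30)^\ell\le1$. Hence $\Pr[E_2]\le1/x$ in both cases.

If neither event occurs, Lemma 5(b) gives $\alpha\le a\gamma$. In all cases $\alpha\le r\gamma$. Averaging over the draws, we get $\mathbb E\alpha\le3r\gamma/x$. Every drawn profile is $k$-thick and has $\alpha^*\ge(r-1)\gamma$. So the guarantee is at most $3r/((r-1)x)\le4/x$. □

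### D. Tight Bounds

**Theorem 6**: Let $D$ be sufficiently large, and let $\ell\ge2$ be an integer. Suppose that $C,Z,\ell\le\Lambda^{1/4}$ and
$$(\ell-1+1/D)\Lambda\le k\le(\ell-1/D)\Lambda.$$

(a) If $Z\ge D$, then
$$1-\frac{1+1/D}{\ell}\le\rho_{\rm sep}(k)\le1-\frac{1-2/D}{\ell}.$$

(b) If $Z\ge D^2$, then
$$\tfrac1{70}Z^{-1/\ell}\le\rho_{\rm gen}(k)\le60Z^{-1/\ell}.$$

**Proof**: The right inequalities follow from Theorems 4(b) and 5(a), since $\Lambda\ge D^2$ for large $D$.

For the left inequalities, take $\varepsilon=1/(15\ell D)$. Then $4\varepsilon k\le\Lambda/D$, so $h=\ell-1$. The sampling requirement in (2) is $O(\ell\Lambda^{3/4}D^4)$, whereas $k\ge\ell\Lambda/2$. Thus (2) holds for large $D$. Theorems 1–3 give the guarantee $(1-1/(\ell D))\beta$. Use $\beta_1=1-1/\ell$ for (a), and $\beta_2=(Z+1)^{-1/\ell}/68$ for (b). □

**Theorem 7**: There are absolute constants $A_1,A_2,Z_0>0$ with the following property. For all $D\ge1$, $C\le\Lambda$ and $Z\ge\max(D^2,Z_0)$, we have $\rho_{\rm gen}(k)<1/2$ when $k\le A_1\Lambda\ln Z$, and $\rho_{\rm gen}(k)>1/2$ when $k\ge A_2\Lambda\ln Z$.

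**Proof**: For the first claim, apply Theorem 5(b) with $\ell=\lfloor(\ln Z)/25\rfloor$, which is at least 8 for large $Z_0$. It gives $\rho_{\rm gen}(k)\le60e^{-5}<1/2$ for $k\le(\ell-1)\Lambda$.

For the second, take $\varepsilon=1/100$. Since $B\le\Lambda$ and $D\le Z$, a large enough $A_2$ ensures both (2) and $\beta_3\ge3/4$. Theorem 3 gives a guarantee of at least $0.85\cdot0.75>1/2$. □

If the sold channels can be arranged as one band, these theorems also hold for strict *contiguous* requests. Blocks can be assigned contiguously, and the full trades in our constructions consist of blocks.

## V. RELATED WORKS

VERITAS [9] considered several request formats, including strict and contiguous ones, in single-sided spectrum auctions. Paper [10] gave approximation guarantees for single-sided auctions on conflict graphs. TRUST [11] brought spectrum reuse to truthful double auctions, and True-MCSA [1] added multi-channel range requests. Other double auction designs include [12] and [13]. We know of no earlier tight bound on the thickness that double spectrum auctions with strict requests need.

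The closest positive results extend McAfee's trade reduction [2] to supply chains and multi-sided markets [14]–[17]. In particular, paper [16] treats a single public recipe for forming a deal, possibly with several agents from each category. With separated cells and one public demand per cell, a block is such a deal, and $1-1/\ell$ is the familiar trade reduction ratio. Theorem 6(a) shows that this ratio survives mixed, private demands, and that randomization cannot improve the leading constant of the loss. Theorem 6(b) shows that it fails under general interference.

Sampling to set prices goes back to competitive auctions [3]. MUDA [4] and MIDA [18] use it in double auctions, and MIDA measures thickness separately for each good. They assume decreasing marginal values and gross substitutes, respectively, and strict requests violate both assumptions.

Implementing a scaled fractional allocation as a lottery is due to Lavi and Swamy [6]. The exponent in Lemma 1 is the known one for packing programs [5]. Theorem 5 reaches the same exponent through incentives, since its benchmark is the best integral allocation. Its accounting of information rents follows Myerson and Satterthwaite [19] and Mailath and Postlewaite [20].

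## VI. CONCLUSIONS AND FUTURE WORKS

Extending truthful double multi-channel spectrum auctions to strict requests has an exponential worst-case cost in market thickness. The relevant unit of trade is $\mathrm{lcm}(1,\dots,D)$ channels. In the range of Theorem 6, Strict-MCSA has the optimal leading loss for separated cells, and it is optimal up to a constant factor for general interference.

Several limitations remain. Strict-MCSA takes $k$ as input, is truthful only in expectation, and is not claimed to run in polynomial time. It is open whether a deterministic auction can match it with private demands. Our hard markets have very small profit margins, so they do not predict performance on typical random bids. Finally, separated cells can be realized in the distance-based interference model of [1], but we do not claim this for the graphs of Theorem 5. The best dependence on $Z$ in that model is open.
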